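# Can Any Normalization Smooth the Optimization Landscape?

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BatchNorm) is often said to work by reparametrizing a network so that its landscape becomes smooth. We determine how smooth *any* reparametrization can make it. Consider wide BatchNorm ReLU networks of depth $L$ with Gaussian weights, and let $\chi=\pi/(\pi-1)$. Among all schemes that use $q$ parameters per weight and can represent even 1% of these networks, the smallest scale-free Lipschitz constant of the activations is $\chi^{(1/(4q)+o(1))L}$. BatchNorm itself has local Lipschitz constant $\chi^{(1/2+o(1))L}$. It is therefore not optimal, but the best scheme of the same size only takes a square root. The cause is that a typical BatchNorm network carries about $0.138L$ bits of information per weight.

## 1 Introduction

BatchNorm [1] was designed to keep the inputs of each layer stable during training. Santurkar, Tsipras, Ilyas and Mądry [2] challenged this account and proposed another. They view BatchNorm as a reparametrization that preserves the minima of the loss, brings them closer to the initialization, and improves Lipschitzness and smoothness. Their analysis treats one inserted layer. They also ask whether BatchNorm is the best way to obtain these effects, and call for a principled study of normalization schemes [2, Section 3.3].

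Later work found that stacking BatchNorm layers makes gradients explode [3, 4]. Those results concern particular formulas for normalizing. They leave open whether a better formula, perhaps using whitening or statistics from several layers, could describe the same networks smoothly.

**Our Contributions.** We solve this design problem for wide ReLU networks on large batches of nearly orthogonal inputs.

First, we prove an exponential lower bound for every scheme with a bounded number of parameters per weight. The scheme may depend arbitrarily on the batch, need not be efficiently computable, and may discard 99% of the networks. The roughness appears at typical networks and in random directions.

Second, we construct a scheme that matches the bound, including the constant in the exponent. Polynomial roughness becomes possible exactly when the number of parameters is multiplied by about $L/\log d$, where $d$ is the width.

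Both results follow from an asymptotic formula for the information in a random BatchNorm network. Its proof shows, at finite width, that almost all directions in weight space are amplified at the full exponential rate. Later layers cannot cancel them.

Section 2 formalizes the question and Section 3 explains the mechanism. Section 4 states the results, Section 5 discusses related work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Normalization as a change of coordinates

Fix a batch $X\in\mathbb R^{d\times n}$. The BatchNorm network with weights $W=(W_1,\dots,W_L)$ has activations

$$H_0=X,\qquad H_l=\mathrm{ReLU}(\mathrm{BN}(W_lH_{l-1})).$$

Here BN standardizes each row to mean 0 and variance 1, and sends constant rows to 0. The $P=Ld^2$ weights are independent standard Gaussians. We write $H(W)=(H_1,\dots,H_L)$. Unmarked norms are Euclidean or Frobenius, and $\mathrm{dist}(A,A')=\max_l\|A_l-A_l'\|$.

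### 2.1 What should count as a normalization scheme?

As in [2, Observation 4.3], a reparametrization should reproduce the activations. Its Lipschitz constant alone means little, since stretching the coordinates lowers it while pushing the solutions away. We therefore multiply it by the distance to the solutions, the quantity studied in [2, Lemma 4.5].

**Definition 2.1.** A *scheme* with $N$ parameters is a continuous map $\Phi=(\Phi_1,\dots,\Phi_L):\mathbb R^N\to(\mathbb R^{d\times n})^L$. Given a precision $\varepsilon$, we say that $\theta$ *represents* $W$ if $\mathrm{dist}(\Phi(\theta),H(W))\le\varepsilon/2$. The scheme is *faithful at radius $R$* if, with probability at least $0.01$, $W$ is represented by some $\theta$ with $\|\theta\|\le R$. Its *roughness* is $R$ times its Lipschitz constant on that ball. Let $\rho(N)$ be the infimum of the roughness over all faithful pairs $(\Phi,R)$.

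This covers BatchNorm, weight normalization, whitening and the $\ell_p$ schemes of [2], with learned scales and shifts. It also covers any continuous rule that computes a layer's effective weights from parameters and batch statistics. We call a scheme *layerwise* if its parameters split into $L$ groups and $\Phi_l$ depends only on the first $l$.

### 2.2 Does gradient explosion already settle the question?

It does not. Gradients also explode in *linear* BatchNorm networks [3]. There, however, layer $l$ computes a matrix $M_l$ times the centered input. Taking the matrices $M_l$ as parameters makes the activations linear in the parameters, at any depth. Explosion can thus be an artifact of the coordinates. We show that for ReLU networks it is intrinsic.

## 3 Why can the roughness not be removed?

A perturbation of $W_l$ grows by about $\chi^{(L-l)/2}$ on its way to the last layer. This suggests that each weight in layer $l$ must be specified to $\frac{L-l}{2}\log\chi$ nats, for a total of roughly

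$$\mathcal I=\tfrac14\,PL\log\chi .$$

If $e^{\mathcal I}$ distinguishable networks are placed in an $N$-dimensional ball of radius $R$, some lie within about $Re^{-\mathcal I/N}$ of each other. This forces roughness $e^{\mathcal I/N}$.

There are two obstacles to this count. First, perturbations of different layers might cancel, as they do in linear networks. We write the ReLU derivative as $\frac12+\frac12\mathrm{sign}$. The constant part keeps a perturbation in the span of the features. The sign part moves it almost entirely out of that span, where later weights cannot undo it.

Second, the Jacobian only describes an exponentially small neighborhood. We therefore use a different layer at each scale: shallow activations determine the leading digits of the weights, and deeper activations determine further digits.

## 4 Theoretical Analysis

### 4.1 Setup

We assume that $d$ is sufficiently large, $L\le d^{1/50}$ and $d^2\le n\le d^3$. We have not optimized these exponents. Let $\tilde H_l$ be $H_l$ with its rows centered, and put

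$$Q_l=n\,\tilde H_l^\top\tilde H_l/\|\tilde H_l\|^2 .$$

We assume that all entries of $Q_0-I$ are at most $d^{-0.48}$ in absolute value. Standard Gaussian inputs satisfy this with probability tending to 1.

The precision is $\varepsilon=\chi^{-m}$, where $m$ is an integer with $C_0\log d\le m\le L/C_0$ and $C_0$ is a large absolute constant. Set

$$\lambda=\sqrt\chi,\qquad \delta=\frac{\log d}{m}+\frac mL .$$

By the *sharp regime* we mean that $L\to\infty$, $\log d=o(L)$, $m=\lceil\sqrt{L\log d}\,\rceil$, and $q=N/P\ge1$ is fixed.

### 4.2 Theoretical Results

Our main result identifies the best that any scheme can do.

**Theorem 4.1 (The optimal roughness).** *For $P\le N\le PL$,*

$$\log\rho(N)=(1\pm O(\delta))\,\frac{\mathcal I}{N}\pm O(m).$$

*In the sharp regime, $\rho(qP)=\chi^{(1/(4q)+o(1))L}$. The upper bound is attained by a layerwise scheme whose values are activations of ReLU networks with biases.*

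With $m=\lceil C_0\log d\rceil$, the theorem says that $\rho(N)$ is polynomial in $d$ if and only if $N=\Omega(PL/\log d)$.

The bound carries over to both properties of the loss considered in [2]. Attach the loss $\mathcal L_k(\theta)=\frac12\|\Phi_k(\theta)-Y\|^2$ at depth $k$, where $Y$ has independent standard Gaussian entries. For a layerwise scheme, this is the training loss of its first $k$ layers.

**Theorem 4.2 (The optimal Lipschitzness and smoothness of the loss).** *In the sharp regime, let $\Phi$ be faithful at radius $R$. There is $k\le L$ such that, with probability at least $0.99$ over $Y$, the Lipschitz constant and the smoothness constant $\beta$ of $\mathcal L_k$ on the ball of radius $2R$ satisfy*

$$R\cdot\mathrm{Lip}(\mathcal L_k)\ge\chi^{(1/(4q)-o(1))L},\qquad R^2\beta\ge\chi^{(1/(2q)-o(1))L}.$$

*The scheme of Theorem 4.1 satisfies matching upper bounds at every depth.*

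The roughness is not confined to exceptional points or directions.

**Theorem 4.3 (Roughness in random directions).** *Let $\Phi$ be any scheme, and let $W\mapsto\theta(W)$ be measurable with $\|\theta(W)\|\le R$. Let $u$ be independent of $W$ and uniform in the ball of radius $r$. Then*

$$\Pr\big[\mathrm{dist}(\Phi(\theta(W)+u),H(W))\le\varepsilon\big]\le d^{-1/20}+(1+R/r)^Ne^{-(1-O(\delta))\mathcal I}.$$

We can compare these bounds with the two usual architectures.

**Observation 4.4 (BatchNorm and standard networks).**

*(a) With probability at least $1-d^{-1/20}$, the derivative of $H_L$ with respect to $W$ has operator norm $\chi^{L/2}d^{\pm O(1)}$.*

*(b) In a ReLU network without normalization and with $N(0,2/d)$ weights, an independent perturbation of norm at most $r$ changes layer $k$ by at most $((1+r)^k-1)\|X\|$ in root mean square.*

Thus a typical standard network is stable in its own coordinates. A typical BatchNorm network is exponentially unstable in all coordinates of comparable dimension.

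These results rest on the next two theorems.

**Theorem 4.5 (The information in a BatchNorm network).** *There is a set of* regular *weights, of probability at least $1-d^{-1/20}$, with the following properties.*

*(a) For every tuple $A$ of activations,*

$$\Pr[W\text{ is regular and }\mathrm{dist}(H(W),A)\le\varepsilon]\le e^{-(1-O(\delta))\mathcal I}.$$

*(b) Some list of $e^{(1+O(\delta))\mathcal I}$ networks approximates the activations of every regular network to within $\varepsilon/2$.*

In the sharp regime, reproducing the activations therefore takes $(\frac14\log_2\chi+o(1))L\approx0.138L$ bits per weight under the best possible compression.

Finally, let $\mathcal J_k$ map $U=(U_1,\dots,U_k)$ to the derivative of $H_k$ in the direction $(\lambda^{l-k}U_l)_{l\le k}$. This scaling discounts the expected growth of each layer's perturbation.

**Theorem 4.6 (Almost every direction is fully amplified).** *With probability at least $1-d^{-1/20}$, for every $k\le L$, at least $(k-2)d^2$ of the $kd^2$ singular values of $\mathcal J_k$ are at least 1.*

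## 5 Related work

Yang et al. [3] established gradient explosion for BatchNorm at infinite width. The growth rate $\chi$ is familiar from this mean field theory. Soleymani et al. [4] prove exponential growth of Lipschitz constants in normalized networks. Meterez et al. [5] avoid explosion with linear activations and orthogonal weights, and Than [6] studies settings where normalization lowers Lipschitz constants. All of these analyze specified layers, whereas we optimize over all schemes. Cohen et al. [7] question the smoothing hypothesis experimentally. Our analysis of the forward pass is related to the orthogonalization results of [3, 8].

The link between metric entropy and Lipschitz parametrizations is known. Petrova and Wojtaszczyk [9] develop it under the name of Lipschitz widths, and our deduction of Theorem 4.1 from Theorem 4.5 uses that idea. The deduction of Theorem 4.3 is Shannon's sphere-packing argument. Bartlett et al. [10] show that ReLU networks have VC dimension of order $PL$, up to a logarithm, using hand-built networks that extract bits. To our knowledge, it is new that *typical* networks carry order $PL$ bits, as is the exact constant.

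Our multiscale count adapts the volume estimates behind Pesin's entropy formula, in particular Mañé's proof [11]. The relation between consecutive layers in the proof of Theorem 4.6 resembles the block-tridiagonal approximation to the inverse Fisher matrix proposed by Martens and Grosse [12].

## 6 Conclusions

In our setting, no reparametrization of comparable size makes typical deep BatchNorm networks polynomially smooth. A method that avoids exponential roughness must give up almost all of these networks, for instance by initializing differently, or use many more parameters.

Smoothness bought with extra parameters need not help either. With order $PL/\log d$ parameters, our construction has polynomial Lipschitz constant, smoothness and radius. Yet every network it encodes sits at a critical point of every differentiable loss.

Our results have limits. They are asymptotic, require large batches and a precision that is at least inverse polynomial, and concern the initialization distribution rather than a training trajectory. They also certify roughness at some depth $k\le L$. Whether the last layer alone carries order $PL$ bits remains open.

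## A Proofs

### A.1 Useful facts and setup

The letter $C$ denotes absolute constants. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_\infty$ for the largest absolute entry. Put $v=1/(2\chi)=\frac12-\frac1{2\pi}$ and $\eta=d^{-0.45}$. Centering and rescaling $X$ does not change the network, so we assume $X=\tilde H_0$ and $\|X\|^2=vnd$.

A random vector is $O_*(b)$ if its norm has $L^p$ norm at most $C_pb$ for every $p$.

**Fact A.1 (Moments).**

1. A vector-valued polynomial of bounded degree in Gaussian variables, with $L^2$ norm at most $b$, is $O_*(b)$ (hypercontractivity).
2. The average of $d$ i.i.d. $O_*(b)$ vectors in a Hilbert space differs from its mean by $O_*(b/\sqrt d)$ (Marcinkiewicz–Zygmund).
3. An $O_*(b)$ vector has norm at most $d^{0.01}b$, except with probability $d^{-20}$ (Markov).

We expose the layers one at a time, conditioning on the earlier layers and assuming the bounds already proved for them. "With high probability" refers to item 3, which we use $O(d^7)$ times in total.

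For the layer $l$ being exposed, let $w_i$ be row $i$ of $W_l$, and define

$$y_i=\tilde H_{l-1}^\top w_i/\sqrt d,\qquad \sigma_i=\|y_i\|/\sqrt n,\qquad z_i=y_i/\sigma_i,\qquad \kappa_i=\sqrt v/\sigma_i .$$

Let $S_i=\mathrm{diag}(\mathrm{sign}\,z_i)$ and $D_i=(I+S_i)/2$. Let $\Pi_i$ be the orthogonal projection onto $\{\mathbf 1,z_i\}^\perp$.

**Fact A.2 (Derivative of a layer; cf. [2, Appendix C]).** A perturbation $(\dot H,\dot W)$ of $(H_{l-1},W_l)$ changes row $i$ of $H_l$, to first order, by

$$\sqrt2\,\lambda\,\kappa_iD_i\Pi_i\big(\dot H^\top w_i+\tilde H_{l-1}^\top\dot w_i\big)/\sqrt d .$$

Replacing $w_i$ by $-w_i$ preserves $\Pi_i$ and almost surely sends $D_i$ to $I-D_i$.

### A.2 The forward pass

Let $\Gamma_l=\tilde H_l\tilde H_l^\top/n$.

**Lemma A.3.** *Except with probability $O(d^{-0.08})$, the following hold for every $1\le l\le L$.*

*(a) $\|Q_l-I\|_\infty\le(l+1)d^{-0.48}\le\eta$ and $\|\tilde H_l\|^2=vnd\,(1+O(d^{-0.49}))$.*

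*(b) $\kappa_i^2=1+O(d^{-0.44})$, all entries of $z_i$ have absolute value at least $d^{-6}$, and $\|W_l\|_{\rm op}\le3\sqrt d$.*

*(c) $\Gamma_l\succeq I/12+\Delta_l$ for a symmetric matrix $\Delta_l$ with $\|\Delta_l\|^2\le d^{3/4}$.*

*Proof.* Write $Q=Q_{l-1}$. A unit has $z=g/\sqrt{1+\xi}$, where $g\sim N(0,Q)$ and $\xi=\|g\|^2/n-1$. Since $\mathbb E\xi^2=2\|Q\|^2/n^2=O(\eta^2)$, we have $\xi=O_*(\eta)$. Each entry satisfies $|z_a|\le\sqrt n$ always, and $|z_a|\le2|g_a|$ unless $\xi<-1/2$. Hence $z_a=O_*(1)$. Also $|z_a-g_a|\le|z_a\xi|=O_*(\eta)$.

For $\psi(x)=x$ or $\psi(x)=|x|$, homogeneity gives

$$\psi(z_a)\psi(z_b)=(1-\xi)\,\psi(g_a)\psi(g_b)+\xi^2\,\psi(z_a)\psi(z_b).$$

For $c\notin\{a,b\}$, the regression of $g_c$ on $(g_a,g_b)$ has variance $O(\eta^2)$. So $\mathbb E[\xi\mid g_a,g_b]$ has $L^2$ norm $O(\eta^2+1/n)=O(\eta^2)$. It follows that

$$\mathbb E\,\psi(z_a)\psi(z_b)=\mathbb E\,\psi(g_a)\psi(g_b)+O(\eta^2).$$

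For $a\ne b$ we have $\mathbb E|g_a||g_b|=\frac2\pi\sqrt{Q_{aa}Q_{bb}}+O(\eta^2)$. The vector $(\sqrt{Q_{aa}})_a$ has entries $O(\eta)$ after centering. Let $t$ be the centered version of the vector $|z|$. Then, entrywise,

$$\mathbb Ezz^\top=Q+O(\eta^2),\qquad \mathbb Ett^\top=(1-\tfrac2\pi)\,\mathrm{diag}\,Q+O(\eta^2),\qquad \mathbb Ezt^\top=0. \tag{1}$$

The last identity holds by symmetry.

(a) The rows of $\tilde H_l$ are $(z_i+t_i)/2$. By (1) and Fact A.1, $\tilde H_l^\top\tilde H_l/(vd)$ is entrywise within $O(d^{-0.49})$ of a convex combination of $Q$ and $\mathrm{diag}\,Q$. Both of these have trace $n$. This gives the norm estimate and $\|Q_l-I\|_\infty\le\|Q-I\|_\infty+O(d^{-0.49})$.

(b) We have $\sigma_i^2=(1+\xi_i)\|\tilde H_{l-1}\|^2/(nd)$, which gives the first claim. The second follows from $\Pr[|g_a|\le2d^{-6}]=O(d^{-6})$ and a union bound. The third is the standard Gaussian matrix bound, which fails with probability $e^{-\Omega(d)}$.

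(c) Let $Z$ and $T$ have rows $z_i$ and $t_i$. Dropping $ZZ^\top\succeq0$ gives

$$4\Gamma_l\succeq(TT^\top+ZT^\top+TZ^\top)/n=:(1-\tfrac2\pi)I+4\Delta_l .$$

By (1) and independence of the rows, the off-diagonal entries of $\Delta_l$ have second moment $O(\eta^3)$.

For the diagonal, $\|t\|^2/n=1-(\frac1n\sum_a|z_a|)^2$ and $\langle z,t\rangle/n=\frac1n\sum_az_a|z_a|$. Gebelein's inequality says that functions of two jointly Gaussian variables are at most as correlated, in absolute value, as the variables themselves. So $\frac1n\sum_a|g_a|$ and $\frac1n\sum_ag_a|g_a|$ are within $O(\sqrt\eta)$ of $\sqrt{2/\pi}$ and $0$ in $L^2$. The same then holds for $z$, so the diagonal entries have second moment $O(\eta)$.

Thus $\mathbb E\|\Delta_l\|^2=O(d^{0.65})$. Markov's inequality and a union bound over layers finish the proof. ∎

### A.3 Jacobian proofs

Describe a linear map $\mathcal T$ into $\mathbb R^{d\times n}$ by its row maps $T_1,\dots,T_d$, each with values in $\mathbb R^n$. Define

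$$\mathcal T(w)=\frac1{\sqrt d}\sum_pw_pT_p,\qquad \mathsf G(\mathcal T)=\sum_pT_p^\top T_p=\mathcal T^\top\mathcal T,\qquad \mathsf K(\mathcal T)=\sum_pT_pT_p^\top .$$

Both $\|\mathsf G\|^{1/2}$ and $\|\mathsf K\|^{1/2}$ are Schatten 4-norms of stacked matrices, so they satisfy the triangle inequality.

**Lemma A.4.** *Let $\mathcal T$ depend only on earlier layers, and write $\mathsf G=\mathsf G(\mathcal T)$ and $\mathsf K=\mathsf K(\mathcal T)$. With high probability:*

*(a) $\|\mathcal T(w_i)\mathcal T(w_i)^\top-\mathsf K/d\|\le d^{-0.99}\|\mathsf G\|$ for all $i$.*

*(b) If $\mathcal T^\circ$ has rows $\kappa_i\mathcal T(w_i)$, or has rows $\sqrt2\kappa_iD_i\mathcal T(w_i)$, then*

$$\|\mathsf G(\mathcal T^\circ)-\mathsf G\|\le C\big(d^{-0.49}\|\mathsf K\|+d^{-0.44}\|\mathsf G\|\big).$$

*(c) $\sum_i\|D_i\Pi_i\mathcal T(w_i)\|^2\le(\frac12+d^{-0.49})\|\mathcal T\|^2$.*

*Proof.* (a) The difference is a centered quadratic polynomial in $w_i$. Its squared $L^2$ norm is at most $2d^{-2}\sum_{p,p'}\|T_pT_{p'}^\top\|^2=2\|\mathsf G\|^2/d^2$. Apply Fact A.1.

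(b) First omit the factors $\kappa_i$. Then $\mathsf G(\mathcal T^\circ)$ is a sum of $d$ i.i.d. positive semidefinite matrices. Each has mean $\mathsf G/d$, by the symmetry $w_i\mapsto-w_i$. Each is $O_*((\|\mathsf K\|+\|\mathsf G\|)/d)$, by the proof of (a). Fact A.1 bounds the deviation by $d^{-0.49}(\|\mathsf K\|+\|\mathsf G\|)$. Restoring the factors $\kappa_i^2$ causes a relative error $O(d^{-0.44})$, by Hölder's inequality for Schatten norms.

(c) By the same symmetry, each term has mean $\frac12\mathbb E\|\Pi_i\mathcal T(w_i)\|^2\le\|\mathcal T\|^2/(2d)$. Each is $O_*(\|\mathcal T\|^2/d)$, so Fact A.1 applies. ∎

Applying (c) repeatedly to $\partial H_k/\partial H_l$, and using Fact A.2, gives

$$\|\partial H_k/\partial H_l\|\le2\sqrt{nd}\,\lambda^{k-l}\qquad(1\le l\le k\le L). \tag{2}$$

**Proof of Theorem 4.6.** We regard all maps below as acting on $U=(U_1,\dots,U_L)\in\mathbb R^P$.

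*Step 1: splitting the Jacobian.* Let $\mathcal E_k$ have rows $E_iU=\tilde H_{k-1}^\top u_i/\sqrt n$, where $u_i$ is row $i$ of $U_k$. By Fact A.2, row $i$ of $\mathcal J_k$ is

$$\sqrt2\kappa_iD_i\Pi_i\big(\mathcal J_{k-1}(w_i)+\lambda\sqrt{n/d}\,E_i\big).$$

Deleting the projections $\Pi_i$ changes each layer's derivative by a map of rank at most $2d$. So, up to rank $2dk$, we have $\mathcal J_k=\lambda\sqrt{n/d}\,\mathcal T_k$, where $\mathcal T_k$ has rows $\sqrt2\kappa_iD_i(\mathcal T_{k-1}(w_i)+E_i)$.

Starting from $\mathcal A_0=\mathcal B_0=0$, define

$$(\mathcal A_k)_i=\frac{\kappa_i}{\sqrt2}\big(\mathcal A_{k-1}(w_i)+E_i\big),\qquad (\mathcal B_k^\circ)_i=\sqrt2\kappa_iD_i\mathcal B_{k-1}(w_i),$$

$$(\mathcal S_k)_i=S_i(\mathcal A_k)_i,\qquad \mathcal B_k=\mathcal B_k^\circ+\mathcal S_k .$$

Since $2D_i=I+S_i$, induction gives $\mathcal T_k=\mathcal A_k+\mathcal B_k$.

The matrix $\mathsf G(\mathcal E_k)$ equals $I_d\otimes\Gamma_{k-1}$ on block $k$ and vanishes elsewhere. Also $\mathsf K(\mathcal E_k)=d\,\tilde H_{k-1}^\top\tilde H_{k-1}/n$. Lemma A.3(a) and $n\ge d^2$ therefore give

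$$\|\mathsf G(\mathcal E_k)\|\le d^{1.05},\qquad\|\mathsf K(\mathcal E_k)\|\le d^{1.55},\qquad\|\mathrm{diag}\,\mathsf K(\mathcal E_k)\|\le d .$$

*Step 2: bounds on $\mathcal A_k$.* We show by induction that

$$\|\mathsf G(\mathcal A_k)\|\le d^{1.07},\qquad\|\mathsf K(\mathcal A_k)\|\le2d^{1.55},\qquad\|\mathrm{diag}\,\mathsf K(\mathcal A_k)\|\le d^{1.09}. \tag{3}$$

Lemma A.4(b) and the triangle inequality give $\|\mathsf G(\mathcal A_k)\|^{1/2}\le(2^{-1/2}+o(1))d^{0.535}$, which is the first bound.

The maps $\mathcal A_{k-1}$ and $\mathcal E_k$ act on different blocks of $U$. So Lemma A.4(a) gives, in Frobenius norm,

$$(\mathcal A_k)_i(\mathcal A_k)_i^\top=\frac{\kappa_i^2}{2d}\big(\mathsf K(\mathcal A_{k-1})+\mathsf K(\mathcal E_k)\big)+O(d^{0.08}). \tag{4}$$

Summing over $i$ proves the other two bounds.

Now conjugate (4) by $S_i$ before summing. Entry $(a,b)$ of $\mathsf K(\mathcal A_{k-1})+\mathsf K(\mathcal E_k)$ is then multiplied by $\frac1{2d}\sum_i\kappa_i^2\,\mathrm{sign}(z_{ia}z_{ib})$. For $a\ne b$ the sign has mean $O(\eta)$, so this factor is $O(d^{-0.44})$ with high probability. With (3), we obtain

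$$\|\mathsf K(\mathcal S_k)\|\le Cd^{1.11}. \tag{5}$$

*Step 3: bounds on $\mathcal B_k$.* We show by induction that

$$\|\mathsf G(\mathcal B_k)\|\le d^{1.12},\qquad\|\mathsf K(\mathcal B_k)\|\le d^{1.18}. \tag{6}$$

Assume this for all earlier layers. Lemma A.4(b) gives

$$\|\mathsf G(\mathcal B_k^\circ)-\mathsf G(\mathcal B_{k-1})\|\le Cd^{0.69}. \tag{7}$$

By Lemma A.4(a), up to an error $O(d^{1.13})$, the matrix $\mathsf K(\mathcal B_k^\circ)$ is obtained by multiplying entry $(a,b)$ of $\mathsf K(\mathcal B_{k-1})$ by

$$\frac2d\sum_i\kappa_i^2\,\mathbf 1[z_{ia}>0,\ z_{ib}>0].$$

With high probability this factor lies in $[0,1+Cd^{-0.44}]$. Hence $\|\mathsf K(\mathcal B_k^\circ)\|\le\|\mathsf K(\mathcal B_{k-1})\|+Cd^{1.13}$.

Use the triangle inequality, (5), and $\mathsf G(\mathcal S_k)=\mathsf G(\mathcal A_k)$. In each layer, $\|\mathsf G(\mathcal B_k)\|^{1/2}$ grows by at most $2d^{0.535}$, and $\|\mathsf K(\mathcal B_k)\|^{1/2}$ by at most $Cd^{0.565}$. Since $L\le d^{0.02}$, (6) follows.

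*Step 4: the two parts are almost orthogonal.* Let $\Pi$ project onto the span of all rows of $\tilde H_0,\dots,\tilde H_{L-1}$, so that $\|\Pi\|\le\sqrt{Ld}\le d^{0.51}$. Every row of $\mathcal A_kU$ lies in this span. Moreover, $\mathrm{tr}\,\mathsf G(\mathcal A_k)\le\sqrt P\,d^{1.07}\le d^{2.08}$. For $\mathcal X=\mathcal B_k^\circ$ or $\mathcal X=\mathcal B_k$, Cauchy–Schwarz gives

$$\|\mathcal X^\top\mathcal A_k\|_1\le\big(\mathrm{tr}\,\Pi\,\mathsf K(\mathcal X)\big)^{1/2}\big(\mathrm{tr}\,\mathsf G(\mathcal A_k)\big)^{1/2}\le Cd^{1.885}. \tag{8}$$

Because $D_iS_i=D_i$, we have $(\mathcal B_k^\circ)^\top\mathcal S_k=(\mathcal B_k^\circ)^\top\mathcal A_k$. Equations (7) and (8) then show that $\mathsf G(\mathcal B_k)=\mathsf G(\mathcal B_{k-1})+\mathsf G(\mathcal A_k)$, up to an error of trace norm $Cd^{1.885}$. Summing over layers and applying (8) once more,

$$\mathsf G(\mathcal T_k)\succeq\sum_{l\le k}\mathsf G(\mathcal A_l)+\Delta,\qquad\|\Delta\|_1\le Cd^{1.905}. \tag{9}$$

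*Step 5: conclusion.* Solving the recursion for $\mathcal E_l$, and using $\|W_l\|_{\rm op}\le3\sqrt d$, gives

$$\|\mathcal E_lU\|\le2\|\mathcal A_lU\|+3\|\mathcal A_{l-1}U\|.$$

Thus $\sum_{l\le k}\mathsf G(\mathcal E_l)\preceq25\sum_{l\le k}\mathsf G(\mathcal A_l)$.

Let $I'$ project onto blocks $2,\dots,k$. By Lemma A.3(c), $\sum_{l\le k}\mathsf G(\mathcal E_l)\succeq I'/12$, up to an error of trace norm at most $Ld^{3/2+3/8}\le d^{1.895}$. Together with (9),

$$\mathsf G(\mathcal T_k)\succeq I'/300+\Delta',\qquad\|\Delta'\|_1\le d^{1.91}.$$

At most $600d^{1.91}$ eigenvalues of $\Delta'$ lie below $-1/600$. So $\mathsf G(\mathcal T_k)$ has at least $(k-1)d^2-600d^{1.91}$ eigenvalues that are at least $1/600$. Finally, $\lambda^2n/d\ge600$, and restoring the projections loses at most $2dk$ singular values. The total loss is less than $2d^2$. ∎

### A.4 Information proofs

Call $W$ *regular* if the conclusions of Lemma A.3, equation (2) and Theorem 4.6 all hold. The arguments above bound the total failure probability by $O(d^{-0.08})\le d^{-1/20}$.

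At a regular $W$, we have $\sigma_i\ge1/2$ and $|z_{ia}|\ge d^{-6}$, and all weights and activations are polynomially bounded. We can therefore fix $\Lambda=d^{O(1)}$, with $\Lambda\ge d^3$, such that:

- within distance $1/\Lambda$ of $(H_{l-1},W_l)$, the layer map is smooth, with first and second derivatives bounded by $\Lambda$;
- $\|\partial H_j/\partial H_l\|\le\Lambda\lambda^{j-l}$ for $1\le l\le j\le L$.

**Lemma A.5.** *Let $W$ be regular and $0<\tau\le\Lambda^{-9}$. Set $W_l'=W_l+\tau\lambda^{l-k}U_l$ for $l\le k$, where $\|U\|_\infty\le1$. Then, for all $j\le k$,*

$$\|H_j(W')-H_j(W)\|\le2\Lambda^4\tau\lambda^{j-k},\qquad\|H_k(W')-H_k(W)-\tau\mathcal J_kU\|\le\Lambda^{12}\tau^2 .$$

*Moreover, $\|\mathcal J_kU\|\le\Lambda^4\|U\|_\infty$.*

*Proof.* We have $\|W_l'-W_l\|\le\Lambda\tau\lambda^{l-k}$. So the first-order change of $H_j$ is at most $L\Lambda^3\tau\lambda^{j-k}\le\Lambda^4\tau\lambda^{j-k}$. This gives the last claim.

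Assume the first claim below $j$. The Taylor remainder created in each layer $l\le j$ is then at most $\Lambda(3\Lambda^4\tau\lambda^{l-k})^2$. Unrolling the recursion multiplies it by $\partial H_j/\partial H_l$. The remainders therefore contribute at most

$$9L\Lambda^{10}\tau^2\lambda^{j-k}\le\Lambda^{12}\tau^2\lambda^{j-k}.$$

This closes the induction and proves the second claim. ∎

**Proof of Theorem 4.5.** (a) Put $\tau=\lambda^{-m}$, so $\varepsilon=\tau^2$. For $C_0$ large, $\tau\le\Lambda^{-15}$. Let $\Omega$ be the event in the statement.

For each $k$, partition weight space into *$k$-cells* as follows. Each entry of $W_l$, for $l\le\min(k,L)$, is confined to a dyadic interval whose length is the largest power of 2 not exceeding $\tau\lambda^{l-k}$. Later layers are unrestricted. These partitions refine as $k$ increases. Let $\Omega_k$ be the union of the $k$-cells that meet $\Omega$. We claim that, for $m\le k\le L$,

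$$\Pr[\Omega_{k+m}]\le(\Lambda^{14}\tau)^{\nu}\Pr[\Omega_k],\qquad\nu=(k-2)d^2. \tag{10}$$

Fix a $k$-cell containing some $W\in\Omega$. On this cell, use the coordinates $U$ of Lemma A.5, centered at $W$. Suppose that a point $W'$ of the cell lies in $\Omega_{k+m}$. It shares a $(k+m)$-cell with some $W''\in\Omega$, so $\|U'-U''\|_\infty\le\tau$. Since $\|H_k(W'')-H_k(W)\|\le2\tau^2$, Lemma A.5 gives

$$\|\mathcal J_kU'\|\le2\tau+\Lambda^{12}\tau+\Lambda^4\tau\le4\Lambda^{12}\tau .$$

Let the rows of $V$ be the top $\nu$ right singular vectors of $\mathcal J_k$. By regularity, $\|VU'\|\le4\Lambda^{12}\tau$.

Conditionally on the cell, the coordinates of $U'$ are independent. Each has density at most 4, since it ranges over an interval of length at least $1/2$ on which the Gaussian density varies by a factor of at most 2. By Cauchy–Binet, some $\nu$ columns of $V$ have determinant at least $P^{-\nu/2}$ in absolute value. Fix all the other coordinates. The conditional probability of our bound on $\|VU'\|$ is then at most

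$$4^\nu P^{\nu/2}(8\Lambda^{12}\tau)^\nu\le(\Lambda^{14}\tau)^\nu .$$

This proves (10).

Apply (10) for $k=m,2m,\dots,m\lfloor L/m\rfloor$. The exponents sum to $(1-O(m/L))\,d^2L^2/(2m)$. Also $-\log(\Lambda^{14}\tau)=\frac m2\log\chi-O(\log d)$. Since $\Omega$ lies in every $\Omega_k$, we conclude that $-\log\Pr[\Omega]\ge(1-O(\delta))\mathcal I$.

(b) Round the entries of $W_l$ to multiples of $\varepsilon\lambda^{l-L}/(4\Lambda^4)$. By Lemma A.5 with $k=L$, the activations of a regular network change by at most $\varepsilon/2$. Its entries are at most $3\sqrt d$ in absolute value. So the rounded layer $l$ takes at most $M_l$ values, where

$$\log M_l=d^2\big((L-l)\log\lambda+O(m)\big).$$

Hence $M=\prod_lM_l$ satisfies $\log M\le(1+O(\delta))\mathcal I$. ∎

### A.5 Roughness proofs

Write $e^{-\mathcal I'}$ for the bound in Theorem 4.5(a).

**Proof of Theorem 4.1.** *Lower bound.* Let $\Phi$ be faithful at radius $R$. Define $r$ by $(1+4R/r)^N=e^{\mathcal I'}/300$. Since $N\le PL$, we have $\log(R/r)\ge\mathcal I'/N-O(1)$.

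Cover the ball of radius $R$ by at most $(1+4R/r)^N$ closed subsets of diameter at most $r$. The represented regular weights have probability at least $1/200$. So one subset represents regular weights of probability greater than $e^{-\mathcal I'}$.

Choose $\theta$ in this subset representing one of them. By Theorem 4.5(a), another of them has activations farther than $\varepsilon$ from $\Phi(\theta)$. Let $\theta'$ in the subset represent it. Then, for some $k$,

$$\|\theta-\theta'\|\le r,\qquad\|\Phi_k(\theta)-\Phi_k(\theta')\|>\varepsilon/2,\qquad\|\Phi_k(\theta)\|\le\sqrt{nd}+1. \tag{11}$$

The roughness is thus at least $\varepsilon R/(2r)$, as required.

*Upper bound.* Take the rounded layers from Theorem 4.5(b), and let $b=\lceil M^{1/(N-L)}\rceil$. Give layer $l$ its own $N_l=\lceil(N-L)\log M_l/\log M\rceil$ parameters. Then $\sum_lN_l\le N$ and $b^{N_l}\ge M_l$. Assign the possible rounded layers to distinct words in $\{0,\dots,b-1\}^{N_l}$, and assign the zero matrix to all other integer words.

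Given $\theta$, round $b\theta$ coordinatewise and decode the result to weights $\widehat W(\theta)$. Define

$$\Phi_l(\theta)=a_l(\theta)\,H_l(\widehat W(\theta)),\qquad a_l(\theta)=\prod_j\cos^4(\pi b\theta_j),$$

where $j$ runs over the parameters of layers $1,\dots,l$.

The factor $a_l$ vanishes to fourth order wherever these decoded layers change, and $\|H_l\|\le\sqrt{nd}$ always. So $\Phi$ is $C^2$, with first derivative at most $d^{O(1)}b$ and second derivative at most $d^{O(1)}b^2$. Every regular network is represented within radius $\sqrt N$. The roughness is therefore at most $d^{O(1)}b$, which is the claimed bound.

The scheme is layerwise. To realize its values as a ReLU network, fold the batch statistics into weights and biases, and multiply these by $a_l/a_{l-1}$ and $a_l$ respectively, with $a_0=1$. When $a_l=0$, use zero weights and biases. Finally, the derivative of $\Phi$ vanishes whenever $b\theta$ is an integer vector, as noted in Section 6. ∎

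**Proof of Theorem 4.2.** Take $\theta,\theta',k$ from (11). The difference $\mathcal L_k(\theta)-\mathcal L_k(\theta')$ is Gaussian with standard deviation greater than $\varepsilon/2$. With probability at least $0.99$, its absolute value is at least $\varepsilon/200$ and also $\mathcal L_k(\theta)\le4nd$. This gives the Lipschitz bound.

Put $s=1600\,nd\,r/\varepsilon$. In the sharp regime, $r\le s\le R$. The loss is nonnegative at distance $s$ from $\theta$ along the negative gradient, so $\|\nabla\mathcal L_k(\theta)\|\le4nd/s+\beta s/2$. Therefore

$$\frac\varepsilon{200}\le r\|\nabla\mathcal L_k(\theta)\|+\frac{\beta r^2}2\le\frac\varepsilon{400}+\beta rs .$$

It follows that $R^2\beta\ge(R/r)^2e^{-O(m)}$. The derivative bounds for our construction give the matching upper bounds whenever $\|Y\|^2\le2nd$. ∎

**Proof of Theorem 4.3.** Let $B_r$ be the ball of radius $r$. Given $W$, the point $\theta(W)+u$ lies in $B_{R+r}$ and has density at most $1/\mathrm{vol}(B_r)$. By Fubini's theorem and Theorem 4.5(a), regular weights contribute at most

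$$\frac1{\mathrm{vol}(B_r)}\int_{B_{R+r}}\Pr[W\text{ regular},\ \mathrm{dist}(\Phi(\theta),H(W))\le\varepsilon]\,d\theta\le(1+R/r)^Ne^{-\mathcal I'}.$$

The remaining weights contribute at most $d^{-1/20}$. ∎

**Proof of Observation 4.4.** (a) Let $W$ be regular. Lemma A.5 gives the upper bound $\Lambda^4\lambda^L$. By Theorem 4.6, $\|\mathcal J_LU\|\ge\|U\|$ on a subspace of codimension at most $2d^2$. This subspace contains a nonzero $U$ supported on the first three layers, which gives the lower bound $\lambda^{L-3}$.

(b) For real $x,y$ we have $(x_+-y_+)^2+((-x)_+-(-y)_+)^2\le(x-y)^2$. By symmetry of the weights, for fixed $H,H'$,

$$\mathbb E\|\mathrm{ReLU}(W_lH)-\mathrm{ReLU}(W_lH')\|^2\le\|H-H'\|^2 .$$

Taking $H'=0$ shows that each unperturbed layer has root mean square norm at most $\|X\|$. The root mean square change $e_l$ of layer $l$ thus satisfies $e_l\le e_{l-1}+r(\|X\|+e_{l-1})$, with $e_0=0$. Solving this recursion proves the claim. ∎
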